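# SANDWICHING A CONVEX BODY WITH RATIO $(1+\varepsilon)n$ IN DETERMINISTIC POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let a convex body $K\subseteq\mathbb R^n$ be given by a separation or membership oracle, and suppose that it lies between the unit ball and the concentric ball of radius $d$. We find, without randomization, an ellipsoid inside $K$ whose dilate by $(1+\varepsilon)n$ about its center contains $K$. The running time is polynomial in $n$, $\log d$ and $1/\varepsilon$. No ratio below $n$ is possible for a simplex, while the classical deterministic algorithm gives a ratio of order $n^{3/2}$. The algorithm has three ingredients:

- a convex program that replaces the intractable search for a far point of $K$,
- a polyhedral description of the Euclidean norm, read with vectors in place of numbers, and
- the use of projective images of the ball to enlarge an inscribed ellipsoid.

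The method also places $K$ between an affine image of any given $n$-dimensional rational polytope and a negative homothet of that image, with the same ratio.

## 1. Introduction

Many algorithms for convex bodies begin with an affine change of coordinates that puts the body between two concentric balls. The quotient of the two radii is the *sandwiching ratio*. John (1948) proved that every convex body in $\mathbb R^n$ admits the ratio $n$. His proof uses an extremal ellipsoid, which cannot be computed efficiently when the body is given by an oracle.

The standard substitute is the shallow-cut ellipsoid method. It is deterministic and gives the ratio $(n+1)\sqrt n$; see Grötschel, Lovász and Schrijver (1988), Theorem 4.6.1. The extra $\sqrt n$ is the price of testing whether a ball lies in $K$ by testing the vertices of a cross-polytope around it. Other polytopes with polynomially many vertices save at most a factor of order $\sqrt{\log n}$ (Bárány and Füredi 1987, Kochol 1994). As far as we know, no deterministic polynomial algorithm has improved the exponent $3/2$ for general bodies.

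The loss is known to be avoidable for explicit polytopes. The ratio $(1+\varepsilon)n$ can be obtained from a list of the facets (Khachiyan and Todd 1993) or of the vertices (Khachiyan 1996). These methods do not apply when both lists are exponentially long.

Kannan, Lovász and Simonovits (1997, Section 2) pointed out that no polynomial algorithm was known for attaining John's ratio. Their randomized algorithm brings a body into nearly isotropic position with $O^*(n^5)$ oracle calls, and the resulting ratio is arbitrarily close to $n+1$. (The asterisk hides logarithms and the dependence on error parameters.) Faster randomized algorithms for isotropic rounding were given by Lovász and Vempala (2006), by Jia, Laddha, Lee and Vempala (2020), and by Liu, Peng, Stepin and Tang (2026).

There are reasons to suspect that randomness is needed here. Deterministic algorithms cannot approximate the volume well (Bárány and Füredi 1987). Moreover, the radii of the inscribed and circumscribed balls cannot be approximated within a factor $o(\sqrt{n/\log n})$, even with randomization (Brieden et al. 2001). So neither of the two inclusions can be tested efficiently for a pair of ellipsoids handed to us.

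We show that one can nevertheless *construct* a pair with ratio $(1+\varepsilon)n$, deterministically and in polynomial time. The gain is the removal of randomness at the best possible ratio. The recent randomized algorithms use fewer oracle calls than ours, and we do not improve the complexity of sampling or of volume computation.

Several of our tools are borrowed. The polyhedral description of the Euclidean norm is due to Ben-Tal and Nemirovski (2001). Replacing scalar inequalities by membership in a cone is the device behind the matrix cones of Lovász and Schrijver (1991). Related sufficient conditions for containment in projected polytopes appear in Zhen and den Hertog (2018) and in Sadraddini and Tedrake (2019). Increasing a determinant by convex combinations is a Frank–Wolfe step, as in Khachiyan (1996). The new point is that one efficiently solvable program gives an upper bound on the circumradius and, whenever this bound is too large, a larger inscribed ellipsoid.

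### 1.1 Computational model

Throughout, $n\ge2$, $B$ is the Euclidean unit ball, and we are given $d\ge2$ such that

$$B\subseteq K\subseteq dB. \tag{1}$$

We first use the model of Kannan, Lovász and Simonovits (1997), which we call the *arithmetic model*. A separation oracle either confirms that a point belongs to $K$ or returns a separating hyperplane. Real arithmetic is exact, and includes square roots of nonnegative numbers and of positive semidefinite matrices.

In the *bit model*, the inputs are rational and time is measured on an oracle Turing machine. There we need only a *weak membership oracle*. Given a rational point $x$ and a rational $\eta>0$, it makes one of two true assertions: that $x$ is within distance $\eta$ of $K$, or that $x+\eta B\not\subseteq K$.

## 2. The main results

**Theorem 2.1.** *In the arithmetic model there is a deterministic algorithm that, given a convex body $K$ satisfying (1) and $0<\varepsilon\le1$, finds a point $z$ and a nonsingular matrix $A$ such that*

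$$z+AB\ \subseteq\ K\ \subseteq\ z+(1+\varepsilon)n\,AB. \tag{2}$$

*It uses*

$$O\left(\frac{n^4}{\varepsilon^2}\log^4\frac{nd}{\varepsilon}\right)=O^*(n^4)$$

*calls to the separation oracle, and a number of arithmetic operations polynomial in $n$, $\log d$ and $1/\varepsilon$.*

**Theorem 2.2.** *In the bit model, given a weak membership oracle for a convex body satisfying (1), rational $z$ and $A$ satisfying (2) can be found deterministically, in time polynomial in $n$, $1/\varepsilon$ and the encoding lengths of $d$ and $\varepsilon$.*

These theorems are proved in Sections 5 and 6. Replacing $\varepsilon$ by $\varepsilon/n$ gives the ratio $n+\varepsilon$, still in polynomial time.

Shapes other than ellipsoids have also been used for sandwiching: simplices by Lenstra (1983), and parallelepipeds by Applegate and Kannan (1991). Gordon, Litvak, Meyer and Pajor (2004) proved that the ratio $n$ exists for every shape, provided that the outer copy is reflected. We make their theorem algorithmic when the shape is a polytope. The polytope may have exponentially many vertices and facets.

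**Theorem 2.3.** *Let $K$ be as in Theorem 2.2, and let $0<\varepsilon\le1$. Let $D\subseteq\mathbb R^n$ be an $n$-dimensional polytope, given as a rational affine image of a polytope described by rational inequalities. One can find an affine image $D'$ of $D$ and a point $p$ such that*

$$D'\ \subseteq\ K\ \subseteq\ p-(1+\varepsilon)n\,D',$$

*deterministically, in time polynomial in $n$, $1/\varepsilon$ and the encoding lengths of $D$, $d$ and $\varepsilon$.*

**Remarks.** 1. In none of these theorems can $(1+\varepsilon)n$ be replaced by a number smaller than $n$. Let $K$ be a simplex with centroid $0$. Then $K=\{x:a_i^{\mathsf T}x\le1,\ 0\le i\le n\}$, where $\sum_i a_i=0$ and $\min_Ka_i^{\mathsf T}x=-n$. A sandwich of any of the above kinds with ratio $\lambda$ implies $K\subseteq p-\lambda K$ for some $p$. Hence $-n\ge a_i^{\mathsf T}p-\lambda$ for every $i$, and summing gives $\lambda\ge n$.

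2. In *approximate* sandwiching, the outer ellipsoid need only contain most of the volume. Kannan, Lovász and Simonovits achieve the ratio $O^*(\sqrt n)$ for this problem, and that result cannot be derandomized. Indeed, a ratio $\lambda$ with at least half of the volume covered determines $\mathrm{vol}(K)$ within a factor $2\lambda^n$. Bárány and Füredi (1987) showed that the upper and lower volume bounds of any deterministic polynomial algorithm differ, for some body, by a factor $(cn/\log n)^n$, where $c>0$ depends only on the algorithm. So $\lambda=\Omega(n/\log n)$.

We now describe the algorithm informally.

### 2.1. Far points

Suppose that coordinates have been chosen so that our current inscribed ellipsoid is $B$. If $K$ has a point $u$ with $\|u\|>n$, then the convex hull of $B$ and $u$ contains an ellipsoid of larger volume. This is John's argument. The obstacle to using it is that $u$ may lie on a thin spike which no efficient search will meet.

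We therefore enlarge the class of witnesses. Let $L$ be the cone over $B$, and $C$ the cone over $K$. Consider matrices

$$X=\begin{pmatrix}1&b^{\mathsf T}\\ c&S\end{pmatrix}\qquad\text{with}\qquad XL\subseteq C. \tag{3}$$

They describe projective maps $y\mapsto(c+Sy)/(1+b^{\mathsf T}y)$ of the open unit ball into $K$. In Section 5 we show that any such matrix with $\operatorname{tr}S>n$ yields a larger inscribed ellipsoid. A point $u\in K$ gives the rank one matrix with $c=u$, $b=u/\|u\|$ and $S=ub^{\mathsf T}$, for which $\operatorname{tr}S=\|u\|$.

### 2.2. An intermediate convex set

We have no way to maximize $\operatorname{tr}S$ over the rank one matrices, or to test condition (3) in general. It is enough, however, to maximize over *some* convex set that contains the rank one matrices, up to a small error, and consists of matrices satisfying (3). A small maximum then shows that there is no far point. A large maximum gives progress, whether or not there is a far point.

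To obtain such a set, we take a short system of linear inequalities that describes $L$ approximately (Section 3). We replace every variable by a vector in $\mathbb R^{n+1}$, and every sign "$\ge0$" by "$\in C$" (Section 4). Each resulting constraint is checked by at most one oracle call.

### 2.3. Preliminaries

**a. Notation.** A vector of $\mathbb R^{n+1}$ is written $(t,x)$, and $\operatorname{ht}(t,x)=t$ is its *height*. We put $e_0=(1,0)$ and

$$C(K)=\{(t,tx):t\ge0,\ x\in K\},\qquad L=C(B),\qquad R(K)=\max_{x\in K}\|x\|.$$

The dual of a closed convex cone $C$ is $C^*=\{a:a^{\mathsf T}v\ge0\text{ for all }v\in C\}$, and $C^{**}=C$. The Frobenius norm is denoted by $\|\cdot\|_F$.

We represent the ellipsoid $z+AB$ by the matrix

$$T=\begin{pmatrix}1&0\\ z&A\end{pmatrix}. \tag{4}$$

Its volume is $|\det T|\,\mathrm{vol}(B)$, and it lies in $K$ if and only if $TL\subseteq C(K)$. The map $T$ preserves heights. The body $K'=A^{-1}(K-z)$ satisfies $C(K')=T^{-1}C(K)$.

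**b. Determinants.**

**Lemma 2.4.** *Let $Y$ be a real square matrix with $g=\operatorname{tr}Y>0$. Let $H\ge\max\{1,g,\|Y\|_F\}$ and $t=g/(2H^2)$. Then $t\le1/2$ and*

$$|\det(I+tY)|\ge\exp\left(\frac{g^2}{4H^2}\right).$$

**Proof.** We have $t\le tH\le1/2$, so the eigenvalues $\mu_i$ of $tY$ have modulus at most $1/2$. The power series of the logarithm gives $\ln|1+\mu_i|\ge\operatorname{Re}\mu_i-|\mu_i|^2$. By Schur's inequality, $\sum_i|\mu_i|^2\le t^2H^2$. Hence $\ln|\det(I+tY)|\ge tg-t^2H^2=g^2/(4H^2)$. $\square$

**c. Optimization.** We use the cutting plane method of Vaidya (1996) in the following form. The ordinary ellipsoid method would also give a polynomial bound.

**Theorem 2.5.** *Let a convex body $\mathcal W\subseteq\mathbb R^N$ be given by a separation oracle. Suppose that it contains a known ball of radius $r_1$ and lies in a known ball of radius $r_2$. For a linear function $f$ and $0<\theta<1/2$, one can deterministically find $W\in\mathcal W$ with*

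$$f(W)\ge\max_{\mathcal W}f-\theta\Big(\max_{\mathcal W}f-\min_{\mathcal W}f\Big),$$

*using $O\big(N\log(Nr_2/(r_1\theta))\big)$ oracle calls and a number of arithmetic operations polynomial in this quantity.*

## 3. Linear inequalities for the Euclidean norm

The following lemma is a slight variant of the construction of Ben-Tal and Nemirovski (2001). We include a proof because we need bounds on the auxiliary variables and a strictly feasible solution.

Fix $0<\delta\le1/8$, and put

$$k=\left\lceil\log_2\frac{2n}{\delta}\right\rceil,\qquad\gamma=\frac1{4n(2k+3)}.$$

**Lemma 3.1.** *There is an explicit system*

$$\sum_{j=0}^qM_{rj}w_j\ge0\qquad(r=1,\dots,m), \tag{5}$$

*with $q\ge n$ and $m,q=O(nk)$, whose rows are nonzero and have length at most $\sqrt3$, with the following properties.*

(a) *Every solution satisfies $\|(w_1,\dots,w_n)\|\le w_0$, and $|w_j|\le w_0$ for all $j$.*

(b) *If $\xi\in\mathbb R^n$ and $\|\xi\|\le1-\delta$, then there is a solution with $(w_0,\dots,w_n)=(1,\xi)$.*

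(c) *There is an explicit solution $w^\circ$ with $w_0^\circ\le1/2$ for which every left hand side of (5) is at least $\gamma$.*

**Proof.** Let $\alpha_j=\pi/2^{j+1}$. A *block* with inputs $x,y$ and output $t$ has its own auxiliary variables $a_0,b_0,\dots,a_k,b_k$. It consists of the inequalities

$$a_0\ge\pm x,\qquad b_0\ge\pm y,$$

$$a_j\ge a_{j-1}\cos\alpha_j+b_{j-1}\sin\alpha_j,\qquad b_j\ge\pm(b_{j-1}\cos\alpha_j-a_{j-1}\sin\alpha_j)\qquad(1\le j\le k),$$

$$t\ge a_k+b_k.$$

The system (5) consists of $n$ blocks. The $i$th has inputs $t_{i-1},w_i$ and output $t_i$, where $t_0=0$ and $t_n=w_0$. The variables $t_1,\dots,t_{n-1}$ and the auxiliary variables are listed as $w_{n+1},\dots,w_q$.

(a) In any solution of a block, all $a_j$ and $b_j$ are nonnegative. Rotations preserve length, so

$$\|(x,y)\|\le\|(a_0,b_0)\|\le\dots\le\|(a_k,b_k)\|\le t.$$

Applying this to the blocks in turn gives both assertions.

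(b) Given the inputs of a block, give each variable in turn its least permitted value. Call this the *tight run*. The vector $(a_0,b_0)$ has argument in $[0,\pi/2]$. Step $j$ rotates the current vector clockwise by $\alpha_j$ and then replaces the second coordinate by its absolute value. Thus the length is preserved, and after step $j$ the argument lies in $[0,\alpha_j]$. The output satisfies

$$t\le(1+\alpha_k)\|(x,y)\|. \tag{6}$$

Since $\alpha_k\le\delta/n$, the tight run through all blocks gives $t_n\le e^\delta\|\xi\|\le1$. The variable $t_n$ occurs only in the last inequality, and may be raised to $1$.

(c) Take $w_1=\dots=w_n=0$, and give every other variable in turn its least permitted value plus $\gamma$. Each step of the tight run is a 1-Lipschitz map of the plane. So in each block, $(a_k,b_k)$ is within distance $\sqrt2(k+1)\gamma$ of its value in the tight run with the same inputs. By (6),

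$$t_i\le(1+\alpha_k)t_{i-1}+(2k+3)\gamma.$$

As $(1+\alpha_k)^n\le2$, we get $t_n\le2n(2k+3)\gamma=1/2$. $\square$

## 4. Lifting the inequalities to the cone over $K$

### 4.1. The lifted body

Let $K$ be any convex body containing $B$.

**Definition 4.1.** The *lifted body* $\mathcal W(K)$ is the set of tuples $W=(W_0,\dots,W_q)$ of vectors in $\mathbb R^{n+1}$ such that $\operatorname{ht}W_0\le1$ and

$$\sum_{j=0}^qM_{rj}W_j\in C(K)\qquad(r=1,\dots,m). \tag{7}$$

For such a tuple, let

$$X(W)=\begin{pmatrix}1&b^{\mathsf T}\\ c&S\end{pmatrix}$$

be the matrix with columns $W_0+(1-\operatorname{ht}W_0)e_0,\ W_1,\dots,W_n$.

The set $\mathcal W(K)$ is closed and convex, and $\operatorname{tr}S$ is a linear function of $W$. The next lemma is the key to the algorithm.

**Lemma 4.2.** *Put $R=R(K)$.*

(a) *For every $W\in\mathcal W(K)$, we have $X(W)L\subseteq C(K)$.*

(b) *For every $W\in\mathcal W(K)$, we have $\|b\|\le1$, $\|c\|\le R$, and $\|W_j\|\le2R$ for all $j$.*

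(c) *There is a $W\in\mathcal W(K)$ with $\operatorname{tr}S=(1-\delta)R$.*

**Proof.** Write $C=C(K)$.

(a) Let $a\in C^*$. By (7), the numbers $w_j=a^{\mathsf T}W_j$ solve (5). So Lemma 3.1(a) gives, for every $y\in B$,

$$a^{\mathsf T}\Big(W_0+\sum_{i=1}^ny_iW_i\Big)\ge w_0-\|(w_1,\dots,w_n)\|\ge0.$$

This holds for all $a\in C^*$, so $W_0+\sum_iy_iW_i\in C$. Adding the vector $(1-\operatorname{ht}W_0)e_0\in C$ shows that $X(W)$ maps $(1,y)$ into $C$.

(b) By (a), $1+b^{\mathsf T}y\ge0$ for all $y\in B$, and $(1,c)\in C$. This gives the first two bounds.

The inequalities $|w_j|\le w_0$ imply, as in (a), that both vectors $W_0\pm W_j$ lie in $C$. Their heights add up to at most $2$. Every $v\in C$ satisfies $\|v\|\le\sqrt{1+R^2}\,\operatorname{ht}v$. Since $W_j$ is half of the difference of these two vectors, $\|W_j\|\le\sqrt{1+R^2}\le2R$.

(c) Choose $u\in K$ with $\|u\|=R$, and put $\xi=(1-\delta)u/R$. Let $w$ be the solution given by Lemma 3.1(b), and set $W_j=w_j\cdot(1,u)$. Each left hand side of (7) is a nonnegative multiple of $(1,u)$, and $\operatorname{ht}W_0=1$. So $W\in\mathcal W(K)$. Here $S=u\xi^{\mathsf T}$, whose trace is $(1-\delta)R$. $\square$

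**Remark.** The maximum of $\operatorname{tr}S$ can be far larger than $R$, so there is no conflict with the lower bounds for approximating radii. For example, let $K=B$, and let $w$ be the solution for $\xi=(\alpha,\dots,\alpha)$ with $\alpha=(1-\delta)/\sqrt n$. Take $W_i=(0,\alpha e_i)$ for $1\le i\le n$, and $W_j=w_je_0$ for all other $j$. This tuple is feasible, and has $\operatorname{tr}S=(1-\delta)\sqrt n$.

### 4.2. Optimizing over the lifted body

**Lemma 4.3.** *Let $K$ satisfy (1), let an ellipsoid $z+AB\subseteq K$ be given, and put $K'=A^{-1}(K-z)$. One can deterministically find $W\in\mathcal W(K')$ with*

$$\operatorname{tr}S\ge(1-2\delta)R(K'), \tag{8}$$

*using $O(n^3\log^3(nd/\delta))$ calls to the separation oracle of $K$ and polynomially many arithmetic operations.*

**Proof.** Let $T$ be the matrix (4). Applying $T^{-1}$ to each vector of a tuple maps $\mathcal W(K)$ onto $\mathcal W(K')$. So we have to maximize a linear function over the fixed set $\mathcal W(K)$, in dimension $N=(n+1)(q+1)=O(n^2k)$. We check the hypotheses of Theorem 2.5.

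By Lemma 4.2(b), $\mathcal W(K)$ lies in the ball of radius $2d\sqrt{q+1}$ about the origin.

Consider the tuple $W^\circ=(w_j^\circ e_0)_j$. Each left hand side of (7) is $\sigma e_0$ with $\sigma\ge\gamma$. The ball of radius $\gamma/\sqrt2$ about this point lies in $L\subseteq C(K)$. Changing $W^\circ$ by a vector of length at most $\gamma/3$ changes each left hand side by at most $\gamma/\sqrt3$, and keeps $\operatorname{ht}W_0\le1$. Hence $\mathcal W(K)$ contains the ball of radius $\gamma/3$ about $W^\circ$.

A point $(t,x)$ with $t>0$ is tested for membership in $C(K)$ by querying $x/t$. A returned inequality $v^{\mathsf T}y\le\beta$, valid on $K$, becomes the inequality $v^{\mathsf T}x\le\beta t$, valid on $C(K)$. A nonzero point with $t\le0$ is separated using $C(K)\subseteq C(dB)$. Composing the separating inequality with the corresponding row of (7) gives a cut for $\mathcal W(K)$. Thus one separation call for $\mathcal W(K)$ costs at most $m=O(nk)$ calls for $K$.

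By Lemma 4.2(b), applied to $K'$, the objective satisfies $|\operatorname{tr}S|\le2nR(K')$. We use Theorem 2.5 with $\theta=\delta/(4n)$. The error is at most $\delta R(K')$, and (8) follows from Lemma 4.2(c). The number of calls is $O(mN\log(nd/\delta))$. $\square$

## 5. Sandwiching by ellipsoids

The matrices found in Section 4 need not preserve heights. The next lemma corrects this without decreasing the determinant.

**Lemma 5.1.** *Let $Z$ be a nonsingular matrix with first row $(1,v^{\mathsf T})$, where $\|v\|<1$. Put*

$$\beta=\frac1{\sqrt{1-\|v\|^2}},\qquad\Lambda=\begin{pmatrix}\beta&-\beta v^{\mathsf T}\\ -\beta v&I+\dfrac{\beta^2}{1+\beta}vv^{\mathsf T}\end{pmatrix},\qquad\widehat Z=\beta Z\Lambda.$$

*Then $\widehat Z$ has the form (4), $\widehat ZL=ZL$, and $|\det\widehat Z|\ge|\det Z|$.*

**Proof.** The assertion is trivial if $v=0$. Otherwise, $\Lambda$ is a hyperbolic rotation in the plane spanned by $e_0$ and $(0,v)$, and it fixes the orthogonal complement of this plane. It preserves the form $t^2-\|x\|^2$, maps $e_0$ into $L$, and has determinant $1$. In particular, $\Lambda L=L$.

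From $\beta^2\|v\|^2=\beta^2-1$ we get $(1,v^{\mathsf T})\Lambda=(1/\beta,0)$. So the first row of $\widehat Z$ is $(1,0)$. Finally, $\det\widehat Z=\beta^{n+1}\det Z$ and $\beta\ge1$. $\square$

**Algorithm 5.2.** [Sandwiching] Let $K$ satisfy (1), and let $0<\varepsilon\le1$. Put $\delta=\varepsilon/8$ and $T=I$. Repeat the following steps, where $z$ and $A$ are the blocks of $T$ as in (4).

(1) Let $K'=A^{-1}(K-z)$. Use Lemma 4.3 to find $W\in\mathcal W(K')$ satisfying (8), and put $X=X(W)$.

(2) If $\operatorname{tr}S\le(1+\varepsilon/2)n$, output $z$ and $A$, and stop.

(3) Write $S=PU$, with $P$ positive semidefinite and $U$ orthogonal. Replace $X$ by $X\operatorname{diag}(1,U^{\mathsf T})$, and put $s=\operatorname{tr}P$.

(4) Put $t=(s-n)/(8s^2)$ and $Z=(1-t)I+tX$. Replace $T$ by $T\widehat Z$, where $\widehat Z$ is given by Lemma 5.1.

**Lemma 5.3.** *Throughout the algorithm, $T$ has the form (4) and $z+AB\subseteq K$. Each execution of step (4) multiplies $|\det T|$ by at least $\exp(\varepsilon^2/144)$.*

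**Proof.** The first assertion holds initially. Assume it at the start of an iteration, so that $B\subseteq K'$, and write $R=R(K')$.

By Lemma 4.2(a), $XL\subseteq C(K')$. Step (3) preserves this, since $\operatorname{diag}(1,U^{\mathsf T})$ maps $L$ onto itself. It also preserves the bounds $\|b\|\le1$ and $\|c\|\le R$, and it replaces $S$ by $P$. Moreover, $s\ge\operatorname{tr}(PU)=\operatorname{tr}S$. Since the algorithm did not stop, and by (8),

$$s-n\ge\frac{\varepsilon}{2+\varepsilon}\,s\ge\frac{\varepsilon s}3,\qquad R\le\frac43s. \tag{9}$$

As $P$ is positive semidefinite, $\|P\|_F\le s$. Therefore

$$\|X-I\|_F^2=\|b\|^2+\|c\|^2+\|P\|_F^2-2s+n\le1+\frac{16}9s^2+s^2-2s+n\le4s^2.$$

Apply Lemma 2.4 with $Y=X-I$, $g=s-n$ and $H=2s$. Its step length is the number $t$ of the algorithm. We get $t\le1/2$ and

$$|\det Z|\ge\exp\left(\frac{(s-n)^2}{16s^2}\right)\ge\exp\left(\frac{\varepsilon^2}{144}\right).$$

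Both $I$ and $X$ map $L$ into the convex cone $C(K')$, and hence so does $Z$. The first row of $Z$ is $(1,tb^{\mathsf T})$, with $\|tb\|\le1/2$. So Lemma 5.1 applies. The matrix $T\widehat Z$ has the form (4), its determinant has grown by the required factor, and

$$T\widehat ZL\subseteq TC(K')=C(K).\qquad\square$$

**Proof of Theorem 2.1.** The ellipsoid $z+AB$ always lies in $dB$, so $|\det T|\le d^n$. By Lemma 5.3, there are at most $1+144\,\varepsilon^{-2}n\ln d$ iterations. Together with Lemma 4.3, this gives the stated bounds on the cost.

The first inclusion in (2) holds by Lemma 5.3. When the algorithm stops, (8) gives

$$R(K')\le\frac{1+\varepsilon/2}{1-\varepsilon/4}\,n\le(1+\varepsilon)n.$$

This is the second inclusion. $\square$

## 6. Finite precision

We use the following facts from Section 4.3 of Grötschel, Lovász and Schrijver (1988). Suppose that a convex body is given by a weak membership oracle, together with an inscribed and a circumscribed ball. Then one can maximize a linear function over it to within any additive error $\theta$. One can also minimize a convex function whose values can be computed to any precision. The point returned is within distance $\theta$ of the body. The algorithms are deterministic, and their running time is polynomial in the input length and $\log(1/\theta)$.

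**Lemma 6.1.** *Let $K$ be as in Theorem 2.2, let $\mathcal H$ be a rational affine subspace, and let*

$$\mathcal Z=\{W\in\mathcal H:\ \ell_r(W)\in C(K)\text{ for }r=1,\dots,m\}.$$

*Here the $\ell_r$ are affine maps whose coefficients can be computed to any number of bits in polynomial time. Suppose that we are given a rational point $W^\circ\in\mathcal H$ and a rational $0<\rho<1$ such that:*

- *the ball of radius $\rho$ about each $\ell_r(W^\circ)$ lies in $C(K)$;*
- *$\mathcal Z$ lies within distance $1/\rho$ of $W^\circ$;*
- *the linear parts of the $\ell_r$ have norm at most $1/\rho$.*

*Then a rational point of $\mathcal Z$ that maximizes a given rational linear function to within $\theta$ can be found in time polynomial in the input length and $\log(1/\theta)$.*

**Proof.** The set $\mathcal Z$ contains the ball of radius $\rho^2$ about $W^\circ$ in $\mathcal H$.

A weak membership oracle for $C(K)$ is obtained from the one for $K$. If $t<\eta$, the ball of radius $\eta$ about $(t,x)$ is not contained in $C(K)$. Otherwise we query $x/t$ with tolerance $\eta/t$.

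Now let $W\in\mathcal H$ be within distance $1/\rho$ of $W^\circ$; other points may be rejected at once. We make two observations.

First, if every $\ell_r(W)$ is within distance $\eta$ of $C(K)$, then by convexity

$$W+\frac{\eta}{\rho+\eta}(W^\circ-W)\in\mathcal Z. \tag{10}$$

In particular, $W$ is within distance $\eta/\rho^2$ of $\mathcal Z$.

Second, suppose that the ball of radius $\eta$ about $W$ in $\mathcal H$ lies in $\mathcal Z$. Then $W$ is a convex combination of $W^\circ$ and a point of $\mathcal Z$, in which $W^\circ$ has weight at least $\eta\rho$. So the ball of radius $\eta\rho^2$ about each $\ell_r(W)$ lies in $C(K)$.

By these observations, testing sufficiently accurate rational approximations of the points $\ell_r(W)$ gives a weak membership oracle for $\mathcal Z$ in $\mathcal H$. We apply the quoted result in rational coordinates on $\mathcal H$, with a correspondingly small error. The point it returns is then moved into $\mathcal Z$ by (10). $\square$

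**Proof of Theorem 2.2.** We run Algorithm 5.2 with three changes.

*Step (1).* We optimize over $\mathcal W(K)$ by Lemma 6.1. The height constraint is written as $(1-\operatorname{ht}W_0)e_0\in C(K)$, and $W^\circ$ is a rational approximation of the tuple in Lemma 4.3. The proof of that lemma shows that $1/\rho$ may be taken polynomial in $n$, $k$ and $d$. An additive error $\delta$ suffices for (8), since $R(K')\ge1$. Thus $X$ is a rational matrix that maps $L$ into $C(K')$ exactly.

*Steps (3) and (4).* We omit the rotation and put $s=\operatorname{tr}S$. Then (9) still holds. By Lemma 4.2(b), $\|S\|_F^2\le4nR^2$, so

$$\|X-I\|_F^2\le1+R^2+4nR^2-2s+n\le9ns^2.$$

We use the step length of Lemma 2.4 with $H=4ns$. The logarithm of the determinant increases by at least $\Delta=\varepsilon^2/(576n^2)$.

*Rounding.* Let $z'+A'B$ be the exact new ellipsoid. It lies in $dB$ and, by induction, $|\det A'|\ge1$. Hence the singular values of $A'$ lie between $d^{1-n}$ and $d$.

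Put $\mu=\Delta/(8n)$. Compute dyadic $\hat z$ and $\hat A$ within $\mu d^{1-n}/2$ of $z'$ and $(1-\mu)A'$, in the Euclidean and the operator norm respectively. This is possible in polynomial time, since the only irrational quantity involved is the number $\beta\in[1,2]$ of Lemma 5.1. Then

$$\hat z+\hat AB\ \subseteq\ z'+(1-\mu)A'B+\mu d^{1-n}B\ \subseteq\ z'+A'B\ \subseteq\ K.$$

Also $\|A'^{-1}\hat A-I\|\le2\mu$, so

$$|\det\hat A|\ge(1-2\mu)^n|\det A'|\ge e^{-\Delta/2}|\det A'|.$$

We continue with $\hat z$ and $\hat A$. Their entries have $O(n\log d+\log(n/\varepsilon))$ bits in every iteration. Each iteration gains at least $\Delta/2$ in the logarithm of the determinant, so the number of iterations is polynomial. The stopping rule gives (2) as before. $\square$

## 7. Sandwiching by polytopes

A general polytope has no projective symmetries, so Lemma 5.1 is not available. We use only affine maps to enlarge the inner copy. The projective maps then serve, through duality, to locate the outer copy.

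### 7.1. The lifted program

We may replace $D$ by any affine image. By linear algebra and linear programming, we may assume that $D$ is the projection onto the first $n$ coordinates of a full-dimensional rational polytope $\Pi\subseteq\mathbb R^N$. Linear programming also supplies an inscribed ball, a circumscribed ball and a membership test for $D$. After applying Theorem 2.2 to $D$, we may assume that

$$B\subseteq D\subseteq2nB.$$

Some interior point of $\Pi$ projects to $0$, and we take it as the origin. Then

$$\Pi=\{(y,y'):\ 1+g_r^{\mathsf T}y+h_r^{\mathsf T}y'\ge0,\ r=1,\dots,m\}.$$

As $\Pi$ is bounded, linear programming gives rational weights $\lambda_r^\circ>0$ with

$$\sum_r\lambda_r^\circ(1,g_r,h_r)=(1,0,0). \tag{12}$$

For a convex body $K$, let $\mathcal Y(K)$ be the set of tuples $(Y_1,\dots,Y_m)$ of vectors of $C(K)$ such that

$$\sum_r\operatorname{ht}Y_r=1,\qquad\sum_rY_rh_r^{\mathsf T}=0.$$

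This set is compact and convex. To a tuple we assign the matrix

$$X=\sum_rY_r\,(1,g_r^{\mathsf T})=\begin{pmatrix}1&b^{\mathsf T}\\ c&S\end{pmatrix}.$$

Let $\mathcal Y_0(K)$ be the subset on which $b=0$. By (12), it is nonempty. Put

$$\tau=\max_{\mathcal Y_0(K)}\operatorname{tr}S,\qquad\varphi(p)=\max_{\mathcal Y(K)}\big(\operatorname{tr}S-b^{\mathsf T}p\big).$$

**Lemma 7.1.** *Assume that $0\in K$.*

(a) *Every tuple in $\mathcal Y_0(K)$ satisfies $c+SD\subseteq K$.*

(b) *For every $p\in\mathbb R^n$, we have $K\subseteq p-\varphi(p)D$.*

(c) *The function $\varphi$ is convex and 1-Lipschitz. Its minimum is $\tau$, and is attained at a point with $\|p\|\le2n\tau$.*

**Proof.** (a) Let $y\in D$, and choose $y'$ with $(y,y')\in\Pi$. For any tuple in $\mathcal Y(K)$,

$$\big(1+b^{\mathsf T}y,\ c+Sy\big)=\sum_r\big(1+g_r^{\mathsf T}y+h_r^{\mathsf T}y'\big)Y_r\in C(K). \tag{13}$$

If $b=0$, this says that $c+Sy\in K$.

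(b) Let $u\in K$, and let $\xi$ belong to the polar of $-D$. Then $1+\xi^{\mathsf T}y\ge0$ on $\Pi$. By the affine form of Farkas' Lemma, this function is a nonnegative combination of the defining functions of $\Pi$ and the constant $1$. By (12), the constant can be absorbed. So there are $\lambda_r\ge0$ with

$$\sum_r\lambda_r(1,g_r,h_r)=(1,\xi,0).$$

The tuple $Y_r=\lambda_r\cdot(1,u)$ belongs to $\mathcal Y(K)$, and has $b=\xi$ and $S=u\xi^{\mathsf T}$. Hence $\xi^{\mathsf T}(u-p)\le\varphi(p)$. As this holds for every $\xi$ in the polar of $-D$, we get $u-p\in-\varphi(p)D$.

(c) Since $B\subseteq D$, (13) gives $\|b\|\le1$. So $\varphi$ is a maximum of 1-Lipschitz affine functions. As $\mathcal Y(K)$ is compact and convex, the minimax theorem gives

$$\inf_p\varphi(p)=\max_{\mathcal Y(K)}\,\inf_p\big(\operatorname{tr}S-b^{\mathsf T}p\big)=\tau.$$

Applying (b) to the point $0\in K$ gives $\|p\|\le2n\varphi(p)$. Hence the infimum is attained, at a point with $\|p\|\le2n\tau$. $\square$

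### 7.2. The algorithm

**Algorithm 7.2.** [Sandwiching by a polytope] Start with $z=0$ and $A=I/(2n)$, so that $z+AD\subseteq K$. Repeat the following steps.

(1) Let $K'=A^{-1}(K-z)$, and let $\tau$ and $\varphi$ refer to $K'$. Find a tuple in $\mathcal Y_0(K')$ with $s=\operatorname{tr}S\ge\tau-\varepsilon/4$.

(2) If $s\le(1+\varepsilon/2)n$, find $p'$ with $\varphi(p')\le\tau+\varepsilon/4$. Output

$$D'=z+AD,\qquad p=z+Ap'+(1+\varepsilon)nz,$$

and stop.

(3) Otherwise put $H=5n^2s$ and $t=(s-n)/(2H^2)$. Replace $(z,A)$ by

$$\big(z+tAc,\ A((1-t)I+tS)\big).$$

**Proof of Theorem 2.3.** Suppose that $D\subseteq K'$ at the start of an iteration. By Lemma 7.1(a) and convexity,

$$tc+((1-t)I+tS)D\subseteq K'$$

for $0\le t\le1$. Our step length lies in this range, so the inclusion $z+AD\subseteq K$ is preserved.

If the algorithm stops, then $\varphi(p')\le s+\varepsilon/2\le(1+\varepsilon)n$. By Lemma 7.1(b), $K'\subseteq p'-(1+\varepsilon)nD$. In the original coordinates, this is $K\subseteq p-(1+\varepsilon)nD'$.

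If it does not stop, then $\tau\le2s$ and $s-n\ge\varepsilon s/3$. Lemma 7.1 gives

$$2SB\subseteq S(D-D)\subseteq K'-K'\subseteq\tau(D-D)\subseteq4n\tau B.$$

So the operator norm of $S$ is at most $4ns$, and $\|S-I\|_F\le\sqrt n\,(4ns+1)\le H$. By Lemma 2.4, $\ln|\det A|$ increases by at least

$$\Delta=\frac{\varepsilon^2}{900n^4}.$$

Initially $|\det A|=(2n)^{-n}$. It never exceeds $d^n$, because $z+AB\subseteq z+AD\subseteq dB$. Hence the number of iterations is polynomial.

It remains to implement the steps in the bit model. The matrix $T^{-1}$, with $T$ as in (4), maps $\mathcal Y(K)$ onto $\mathcal Y(K')$, and $\mathcal Y_0(K)$ onto $\mathcal Y_0(K')$. Lemma 6.1 applies to $\mathcal Y(K)$ and to $\mathcal Y_0(K)$, with the interior point $(\lambda_r^\circ e_0)_r$. Indeed, the ball of radius $\lambda_r^\circ/2$ about $\lambda_r^\circ e_0$ lies in $C(K)$, and every feasible tuple satisfies $\sum_r\|Y_r\|\le2d$.

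This implements step (1), and evaluates $\varphi$ to any precision. In step (2) we have $\tau\le2n$. By Lemma 7.1(c), we can find $p'$ by convex minimization over the ball $4n^2B$.

Finally, we round after every execution of step (3), as in Section 6. The new matrix $A'$ has all singular values at least $\sigma=(2n)^{-n}d^{1-n}$. With $\mu=\Delta/(8n)$, approximate the new point $z'$ and the matrix $(1-\mu)A'$ to within $\mu\sigma/(4n)$. Since $D\subseteq2nB$, the rounded copy of $D$ lies in

$$z'+(1-\mu)A'D+\mu\sigma B\ \subseteq\ z'+A'D.$$

As before, at most $\Delta/2$ of the gain is lost, and the encoding lengths stay polynomially bounded. $\square$

**Remarks.** 1. Our running times are polynomial in $1/\varepsilon$. We do not know whether this can be improved to a polynomial in $\log(1/\varepsilon)$.

2. For centrally symmetric bodies the ratio $\sqrt n$ exists, but the volume argument of Section 2 applies to this class as well. No deterministic polynomial algorithm achieves a ratio $o(n/\log n)$ for them. We leave open whether the ratio $O(n/\log n)$ can be achieved.

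## References

D. Applegate and R. Kannan (1991): Sampling and integration of near log-concave functions, *Proc. 23rd ACM STOC*, 156–163.

I. Bárány and Z. Füredi (1987): Computing the volume is difficult, *Discrete Comput. Geom.* **2**, 319–326.

A. Ben-Tal and A. Nemirovski (2001): On polyhedral approximations of the second-order cone, *Math. Oper. Res.* **26**, 193–205.

A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász and M. Simonovits (2001): Deterministic and randomized polynomial-time approximation of radii, *Mathematika* **48**, 63–105.

Y. Gordon, A. E. Litvak, M. Meyer and A. Pajor (2004): John's decomposition in the general case and applications, *J. Differential Geom.* **68**, 99–119.

M. Grötschel, L. Lovász and A. Schrijver (1988): *Geometric Algorithms and Combinatorial Optimization*, Springer.

H. Jia, A. Laddha, Y. T. Lee and S. S. Vempala (2020): Reducing isotropy and volume to KLS, arXiv:2008.02146.

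F. John (1948): Extremum problems with inequalities as subsidiary conditions, in: *Studies and Essays Presented to R. Courant*, Interscience, 187–204.

R. Kannan, L. Lovász and M. Simonovits (1997): Random walks and an $O^*(n^5)$ volume algorithm for convex bodies, *Random Structures and Algorithms* **11**, 1–50.

L. G. Khachiyan (1996): Rounding of polytopes in the real number model of computation, *Math. Oper. Res.* **21**, 307–320.

L. G. Khachiyan and M. J. Todd (1993): On the complexity of approximating the maximal inscribed ellipsoid for a polytope, *Math. Programming* **61**, 137–159.

M. Kochol (1994): Constructive approximation of a ball by polytopes, *Math. Slovaca* **44**, 99–105.

H. W. Lenstra, Jr. (1983): Integer programming with a fixed number of variables, *Math. Oper. Res.* **8**, 538–548.

Y. P. Liu, R. Peng, A. Stepin and C. Tang (2026): Near-optimal oracle bounds for isotropic rounding, arXiv:2610.06706.

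L. Lovász and A. Schrijver (1991): Cones of matrices and set-functions and 0–1 optimization, *SIAM J. Optim.* **1**, 166–190.

L. Lovász and S. Vempala (2006): Simulated annealing in convex bodies and an $O^*(n^4)$ volume algorithm, *J. Comput. System Sci.* **72**, 392–417.

S. Sadraddini and R. Tedrake (2019): Linear encodings for polytope containment problems, *Proc. 58th IEEE Conference on Decision and Control*, 4367–4372.

P. M. Vaidya (1996): A new algorithm for minimizing convex functions over convex sets, *Math. Programming* **73**, 291–341.

J. Zhen and D. den Hertog (2018): Computing the maximum volume inscribed ellipsoid of a polytopic projection, *INFORMS J. Comput.* **30**, 31–42.
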